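\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\B}{\bm B}
\newcommand{\U}{\bm U}
\newcommand{\Ut}{\tilde{\bm U}}
\newcommand{\D}{\bm D_q}
\newcommand{\G}{\bm G_N}
\newcommand{\HN}{\bm H_N}
\newcommand{\V}{\bm V_\pi}
\newcommand{\W}{\bm W}
\newcommand{\z}{\bm z}
\newcommand{\s}{\bm s}
\newcommand{\va}{\bm a}
\newcommand{\vd}{\bm\delta}
\newcommand{\vg}{\bm\gamma}
\newcommand{\vt}{\bm\theta}
\newcommand{\vm}{\bm\mu}
\newcommand{\vx}{\bm\xi}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{\emph{The proof of #1.}}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

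\begin{center}
{\large\bf A short proof of asymptotic normality for subsampled\\
functional composite quantile regression}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal subsampling for functional composite quantile regression rests on a
central limit theorem of Pan, Yuan and Wang (2024). As printed, that theorem is
true for a one-line reason: one of its hypotheses cannot be satisfied. Without
that hypothesis it is false. We give a short, self-contained proof of the same
conclusion under satisfiable conditions, in which leverage and variance bounds
replace the eigenvalue claims of the original argument. The number of knots
diverges, and the sampling probabilities may depend on all the data. The proof
completes a square and bounds one remainder by the contraction inequality. We
verify the conditions for an infinite-dimensional covariate process under both
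uniform and L-optimal subsampling.
\end{abstract}

\section{Introduction}

When the covariate of a regression is a curve, estimating the slope function is
an ill-posed problem. Quantile methods for it were developed by Cardot et al.\
(2005) with penalized splines and by Kato (2012) with principal components. Sang
et al.\ (2022) obtained limit distributions for a smoothed check loss. The
composite quantile regression (CQR) of Zou \& Yuan (2008) gains efficiency by
sharing one slope among several quantile levels.

For very large samples, such estimators are often computed on a weighted
subsample. Wang \& Ma (2021) proved asymptotic normality of subsampled quantile
regression in fixed dimension. Liu et al.\ (2021) treated functional linear and
generalized linear models, and Yan et al.\ (2023) treated functional quantile
regression. Vayness \& Sangnier (2026) studied subsampling in reproducing kernel
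Hilbert spaces, with a twice differentiable loss and a nonvanishing penalty. Our
subject is Theorem 2.1 of Pan et al.\ (2024), which asserts pointwise asymptotic
normality of the subsampled functional CQR estimator. Their argument follows Yan
et al.\ (2023), and we know of no other proof.

The statement needs care. Its hypotheses are contradictory, so the printed
theorem holds vacuously. Removing the impossible clause leaves a false statement
(Proposition \ref{printed}). A version with content must therefore assume
something more. Theorem \ref{main} adds a condition, (C7), and keeps the
centering, the normalization and the limit. For bounded sampling weights, (C7)
asks less than the eigenvalue bounds on which the original proof relies; see
Section \ref{opt}.

Two observations make the proof short. First, the quadratic approximation to the
criterion is nonnegative, so its value at a single point bounds the spline bias
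and the shrinkage bias together. Second, on the relevant ball the remainder
involves only observations whose errors lie very near a quantile. Contraction
then bounds it uniformly, with no dependence on the number of knots. We need no
eigenvalue estimates, Bernoulli expansion of the spline error, moments of
multinomial counts, chaining or preliminary consistency. The uniform bound also
replaces the original appeal to a fixed-dimensional corollary of Hjort \& Pollard
(2011), which does not apply when the number of knots diverges.

The tools are classical. We use the identity of Knight (1998) and the convexity
argument of Pollard (1991) and Hjort \& Pollard (2011, Lemma 2), who exploit the
small support of the remainder at a fixed parameter value. The contraction
inequality is due to Ledoux \& Talagrand (1991); Belloni \& Chernozhukov (2011)
used it for rates in quantile regression. The norm given by covariance plus
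penalty appears in Shang \& Cheng (2015) and Sang et al.\ (2022). Without
subsampling, the longer arguments of He \& Shao (2000) and Chao et al.\ (2017)
allow the dimension to grow faster than our effective dimension, and we do not
claim optimal exponents.

Section 2 states the results, Section 3 gives two counterexamples, and Section 4
verifies the conditions in a concrete model. The proof of Theorem \ref{main} is in
the Appendix and does not use Sections 3 or 4.

\section{Methodology}

The data follow the model
\[
y_i=\int_0^1x_i(s)\beta(s)\,ds+\varepsilon_i,\qquad i=1,\dots,N.
\]
The curves $x_i$ are independent copies of a process $x$. The errors are i.i.d.,
independent of the curves, with distribution function $F$ and density $f$.

\subsection{The composite quantile loss and the spline space}

Fix $K$, and for $k=1,\dots,K$ put $\tau_k=k/(K+1)$,
$b_{0k}=\inf\{u:F(u)\ge\tau_k\}$ and $f_k=f(b_{0k})$. Write
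$\psi_\tau(u)=\tau-I(u<0)$, $\rho_\tau(u)=u\psi_\tau(u)$ and
$u_{ik}=\varepsilon_i-b_{0k}$.

Let $\B(s)$ be the vector of the $M+p+1$ normalized B-splines of degree $p$ with
$M$ equally spaced interior knots. For a fixed $q\le p$, set
\[
\U_i=\int_0^1x_i(s)\B(s)\,ds,\qquad
\D=\int_0^1\B^{(q)}(s)^{\otimes2}\,ds,\qquad
\Ut_{ik}=(\U_i\T,\bm e_k\T)\T,
\]
where $\bm e_k$ is the $k$th unit vector of $\mathbb R^K$ and
$\bm u^{\otimes2}=\bm u\bm u\T$. The parameter $\vg=(\vt\T,\bm b\T)\T$ consists of
the spline coefficients and $K$ intercepts. Whenever $\B$ and $\D$ act on such
vectors, they are padded with zeros.

\subsection{The subsample estimator and its asymptotic distribution}

Let $\pi_1,\dots,\pi_N>0$ sum to one. They may depend on all the data and on a
pilot sample. Given these, draw indices $i_1,\dots,i_n$ independently from $\pi$.
Put $w_i=(N\pi_i)^{-1}$ and $w=\max_iw_i$. The estimator is
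$\hat\beta_S(t)=\B\T(t)\hat\vg$, where $\hat\vg$ is any measurable minimizer of
\begin{equation}\label{crit}
Q^*(\vg)=\sum_{j=1}^n\sum_{k=1}^Kw_{i_j}\,
\rho_{\tau_k}\bigl(y_{i_j}-\Ut_{i_jk}\T\vg\bigr)+\frac{n\lambda}{2N}\vg\T\D\vg,
\qquad\lambda\ge0.
\end{equation}
This is the scaling of the penalty used in the proof of Pan et al.\ (2024), and
the one that matches their matrix $\HN$. Their display (2.4) omits the factor
$n/N$; for that criterion, replace $\lambda$ by $N\lambda/n$ in Theorem
\ref{main} and its conditions. Proposition \ref{printed} holds for either
scaling. Define
\begin{gather*}
\G=\frac1N\sum_{i,k}f_k\Ut_{ik}^{\otimes2},\qquad
\HN=\G+\frac\lambda N\D,\\
\V=\frac1M\sum_{i=1}^N\frac1{N^2\pi_i}
\Bigl[\sum_{k}\psi_{\tau_k}(u_{ik})\Ut_{ik}\Bigr]^{\otimes2}.
\end{gather*}
Theorem 2.1 of Pan et al.\ (2024) asserts that, for $t\in[0,1]$ and
$n,N\to\infty$,
\begin{equation}\label{clt}
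\bigl\{\B\T(t)\HN^{-1}\V\HN^{-1}\B(t)\bigr\}^{-1/2}\sqrt{\frac nM}\,
\bigl(\hat\beta_S(t)-\beta(t)\bigr)\stackrel{d}{\longrightarrow}N(0,1)
\end{equation}
under the following conditions.
\begin{itemize}
\item[(C1)] $\|x\|_2\le c_1$ almost surely.
\item[(C2)] $\beta^{(d')}$ is H\"older of order $\nu\in[0,1]$, and
$d=d'+\nu\ge p+1$.
\item[(C3)] $f$ is continuous, $f(0)>0$ and $E\varepsilon_1^4<\infty$.
\item[(C4)] $\lambda=o(N^{1/2}M^{1/2-2q})$.
\item[(C5)] $M=o(N^{1/2})$ and $M/N^{1/(2d+1)}\to\infty$.
\item[(C6)] (a) $w=O(n^{-1})$; \ (b) $\max_i(\|\U_i\|+1)/\pi_i=o_p(\sqrt nN)$; \
(c) $n=o(M^2)$.
\end{itemize}
The B-splines $B_l$ are nonnegative and sum to one, so (C1) gives
\begin{equation}\label{U}
\|\U_i\|^2\le\sum_l\int B_l\int x_i^2B_l\le\frac{(p+1)c_1^2}{M+1}.
\end{equation}
Thus (C6b) says that $w=o_p(\sqrt n)$.

\begin{proposition}\label{printed}
{\rm(i)} Condition {\rm(C6a)} cannot hold as $n\to\infty$, so {\rm(C1)--(C6)} imply
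\eqref{clt} vacuously. {\rm(ii)} If {\rm(C6a)} is deleted, or replaced by $w=O(1)$,
then \eqref{clt} can fail, even for uniform sampling and invertible $\HN$.
\end{proposition}

Part (i) holds because some $\pi_i$ is at most $1/N$, so that $w\ge1$. Part (ii)
is proved in Section \ref{counter}. Clause (C6a) also appears in Yan et al.\
(2023), whereas Liu et al.\ (2021) assume $w=o_p(\sqrt n)$.

We now discard (C6a). Fix $t$ and put
\[
\sigma^2=M\B\T(t)\HN^{-1}\V\HN^{-1}\B(t),
\]
so that the statistic in \eqref{clt} is $\sqrt n(\hat\beta_S(t)-\beta(t))/\sigma$.
Let $\omega$ be the modulus of continuity of $f$ on $[b_{01}-1,b_{0K}+1]$. As
\eqref{clt} presupposes, we take $\HN$ to be invertible with probability tending
to one. This forces every $f_k>0$, since $f_k$ is a diagonal entry of $\HN$.
\begin{itemize}
\item[(C7)] (a) For some nonrandom sequence $L\ge1$ with $L^3w=o_p(\sqrt n)$ and
$L\,\omega(L/\sqrt n)\to0$,
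\[
\max_{i,k}\Ut_{ik}\T\HN^{-1}\Ut_{ik}=O_p(L),\qquad M\tr(\HN^{-1}\V)=O_p(L).
\]
(b) $\B\T(t)\HN^{-1}\B(t)=O_p(\sigma^2)$.
\end{itemize}
Here $L$ is an effective dimension, which may be far smaller than $M$. For
bounded $L$, the two rate requirements are just (C6b) and the continuity of $f$.
In fixed dimension, the remaining bounds follow from convergence of $\HN$ and
$\V$ to positive definite limits, the type of assumption made by Wang \& Ma
(2021).

\begin{theorem}\label{main}
Assume {\rm(C1)--(C5)}, {\rm(C6c)} and {\rm(C7)}. In the ridge case $q=0$, assume
also $n\lambda=o(N)$. Then \eqref{clt} holds as $n,N\to\infty$.
\end{theorem}

The proof uses only the continuity of $f$ from (C3), and only $M=o(N^{1/2})$ from
(C5).

\subsection{Uniform and optimal subsampling probabilities}\label{opt}

For the usual sampling schemes, the matrix bounds in (C7) reduce to two bounds
on the design alone:
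\begin{equation}\label{design}
\begin{split}
\max_{i,k}\Ut_{ik}\T\HN^{-1}\Ut_{ik}&=O_p(L),\\
\B\T(t)\HN^{-1}\B(t)&=O_p\bigl(\B\T(t)\HN^{-1}\G\HN^{-1}\B(t)\bigr).
\end{split}
\end{equation}

\begin{proposition}\label{check}
Suppose that \eqref{design} holds with $1\le L=o(\sqrt N)$, that
$N^{-1}\sum_iw_i=O_p(1)$, and that either $L=O(1)$ or $\max_iN\pi_i=O_p(1)$. Then
$M\tr(\HN^{-1}\V)=O_p(L)$ and {\rm(C7b)} holds.
\end{proposition}

The L-optimal probabilities of Pan et al.\ (2024) are proportional to
$\|\sum_k\psi_{\tau_k}(u_{ik})\Ut_{ik}\|$. This norm lies between $1/(K+1)$ and
$K(1+\|\U_i\|)$, also when pilot residuals replace the $u_{ik}$. Hence the
$N\pi_i$ are bounded away from zero and infinity, and Proposition \ref{check}
applies, as it does to uniform sampling.

We can now compare (C7) with the original argument. Lemmas A.1 and A.2 of Pan et
al.\ (2024) claim that all eigenvalues of $\G$ and $\HN$ have exact order
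$M^{-1}$. With the intercepts put on their own scale, this means that both
matrices are comparable to $\mathrm{diag}(M^{-1}\bm I,\bm I_K)$. By \eqref{U},
that would give \eqref{design} with $L=1$. Condition (C7) would then follow from
(C6b) whenever the average weight is bounded. The claim itself is too strong to
hold: by \eqref{U} the spline block of $\G$ has trace $O(M^{-1})$, so its smallest
eigenvalue is $O(M^{-2})$.

\section{Counterexamples}\label{counter}

The first example proves Proposition \ref{printed}(ii). Together, the two show
that neither part of (C7) can be omitted. Let $J\to\infty$ through the integers,
and take
\[
N=J^{20},\quad M=J^6,\quad p=q=K=1,\quad \pi_i=1/N,\quad \beta(s)=s,\quad
\varepsilon_i\sim N(0,1).
\]
Both examples satisfy (C1)--(C5) with $d=2$, (C6b), (C6c) and $w=1$.

\paragraph{Example 1.} Let $n=J^{10}$, $\lambda=1$ and $x_i(s)\equiv\xi_i$, where
the $\xi_i$ are independent fair signs with average $\bar\xi$. The matrix $\HN$ is
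invertible once both signs occur. Each sign occurs about $N/2$ times, so (C7a)
holds with $L=1$. Replacing a nonconstant spline by its mean keeps the loss and
lowers the penalty. Hence $\hat\beta_S$ is a constant function.

Write $\Ut_{i1}\T\HN^{-1}\B(t)=\alpha\xi_i+\alpha'$. Multiplying
$\HN\{\HN^{-1}\B(t)\}=\B(t)$ by $(1,\dots,1,0)$ and by $(0,\dots,0,1)$ gives
$f(0)(\alpha+\alpha'\bar\xi)=1$ and $\alpha\bar\xi+\alpha'=0$. Therefore
$\sigma^2=\{4f(0)^2(1-\bar\xi^2)\}^{-1}$ for every $t$. The statistics in
\eqref{clt} at $t=0$ and $t=1$ differ by $\sqrt n/\sigma\to\infty$, so they cannot
both converge.

\paragraph{Example 2.} Let $n=J^5$, $\lambda=0$ and
\begin{equation}\label{process}
x=\sum_{j\ge0}(1+j)^{-9}\xi_j\phi_j,\qquad \phi_0=1,\quad
\phi_j(s)=\sqrt2\cos(j\pi s),
\end{equation}
with $\xi_j$ independent and uniform on $[-1,1]$. The vectors $\int\phi_j\B$ span
$\mathbb R^{M+2}$, so $\U_i$ has a density and $\HN=\G$ is almost surely
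invertible. Since $M\V=\G/\{4f(0)\}$, condition (C7b) holds. But $n<M+2$, so
almost surely $\B(t)$ is outside the span of the sampled $\U_i$. Every real number
is then the value $\hat\beta_S(t)$ of some minimizer.

\section{An application}

We show that the hypotheses of Theorem \ref{main} can all be met. Take the
process \eqref{process}, normal errors, any $K$, any $\beta\in C^2[0,1]$, any
$t\in[0,1]$, and
\[
N=J^{20},\qquad n=J^{10},\qquad M=J^6,\qquad \lambda=p=q=1,\qquad L=J.
\]
Use uniform or L-optimal probabilities. Conditions (C1)--(C5), (C6c) and the rate
requirements in (C7a) are immediate. By Proposition \ref{check}, it remains to
check \eqref{design}.

If $\vg$ has spline $g=\sum_jg_j\phi_j$ and intercepts $\bm b$, put
\[
|\vg|_0^2=\sum_j(1+j)^{-18}g_j^2+\|\bm b\|^2,\qquad
|\vg|^2=|\vg|_0^2+J^{-20}\sum_jj^2g_j^2 .
\]
These are comparable to $\vg\T(E\G)\vg$ and $\vg\T(E\HN)\vg$, respectively. By the
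Cauchy--Schwarz inequality,
\[
(\Ut_{ik}\T\vg)^2\le|\vg|^2\Bigl(2+\sum_{j\ge1}\min\{1,(J/j)^{20}\}\Bigr)
\lesssim J|\vg|^2.
\]
After multiplication on both sides by $(E\HN)^{-1/2}$, the matrix $\G$ is
therefore an average of $N$ independent matrices of Frobenius norm $O(J)$.
Chebyshev's inequality gives
\begin{equation}\label{conc}
|\vg\T(\G-E\G)\vg|\le O_p(J/\sqrt N)\,|\vg|^2\quad\text{uniformly in }\vg.
\end{equation}
So $\vg\T\HN\vg\asymp|\vg|^2$ with probability tending to one, and the first bound
in \eqref{design} follows.

Next, the function $g=\sum_{J<j\le2J}\phi_j(t)\phi_j$ has $g(t)=\|g\|_2^2\asymp J$
and $\|g''\|_\infty=O(J^3)$. Linear interpolation at the knots changes it by
$O(J^{-9})$ uniformly and does not increase $\|g'\|_2$. The interpolant, with
$\bm b=\bm0$, thus has $|\vg|^2\lesssim J^{-17}$. Hence, with probability tending
to one,
\[
A:=\B\T(t)\HN^{-1}\B(t)=\sup_{\vg\ne\bm0}\frac{(\B\T(t)\vg)^2}{\vg\T\HN\vg}
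\gtrsim J^{19}.
\]
Now take $\vg=A^{-1/2}\HN^{-1}\B(t)$. Then $|\vg|\asymp1$, and its spline satisfies
$g(t)=A^{1/2}$. Splitting $\sum_j|g_j|$ at $j=cJ$, with $c\ge1$, and applying
Cauchy--Schwarz to each part gives
\[
J^{19/2}\lesssim g(t)\lesssim J^{19/2}\bigl(c^{19/2}|\vg|_0+c^{-1/2}|\vg|\bigr).
\]
A large constant $c$ yields $|\vg|_0\gtrsim1$. By \eqref{conc},
$\vg\T\G\vg\gtrsim1$ with probability tending to one, which is the second bound
in \eqref{design}.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Three lemmas precede the proof of Theorem \ref{main}; the last two are under its
hypotheses. We write $E_x$ for expectation given the curves, and $E^*$ for
expectation given the data and $\pi$. The first lemma is the contraction
inequality (Ledoux \& Talagrand 1991, Theorem 4.12), and we include its standard
proof.

\begin{lemma}\label{contr}
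Let $X_1,\dots,X_m$ be independent random functions on a ball $\|\vd\|\le\kappa$.
Suppose that $X_j(\bm0)=0$ and $|X_j(\vd)-X_j(\vd')|\le|\vx_j\T(\vd-\vd')|$ for
bounded random vectors $\vx_j$. Then
\[
E\sup_{\vd}\Bigl|\sum_j\{X_j(\vd)-EX_j(\vd)\}\Bigr|
\le4\kappa\Bigl(\sum_jE\|\vx_j\|^2\Bigr)^{1/2}.
\]
\end{lemma}

\pf{Lemma \ref{contr}}
Let $\eta_j$ be independent fair signs. The sum vanishes at $\bm0$, so the
supremum is at most the sum of the two one-sided suprema. By comparison with an
independent copy, each of these has mean at most
$2E\sup_{\vd}\sum_j\eta_jX_j(\vd)$. For any bounded function $A$, averaging over
$\eta_j$ alone gives
\begin{align*}
E_{\eta_j}\sup_{\vd}\{A(\vd)+\eta_jX_j(\vd)\}
&\le\tfrac12\sup_{\vd,\vd'}\{A(\vd)+A(\vd')+|\vx_j\T(\vd-\vd')|\}\\
&=E_{\eta_j}\sup_{\vd}\{A(\vd)+\eta_j\vx_j\T\vd\},
\end{align*}
by symmetry in $\vd$ and $\vd'$. Replacing the $X_j$ one at a time leaves
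$\kappa E\|\sum_j\eta_j\vx_j\|\le\kappa(\sum_jE\|\vx_j\|^2)^{1/2}$.
\done

Conditions (C4), (C5) and (C6c) give $n\lambda/N=o(M^{3/2-2q})$. With the
assumption made for $q=0$, we have in all cases
\begin{equation}\label{rates}
n/M^2\to0,\qquad n/N\to0,\qquad n\lambda/N\to0.
\end{equation}
Given $\vg_0=(\vt_0\T,b_{01},\dots,b_{0K})\T$, change variables by
$\vg=\vg_0+(n\HN)^{-1/2}\vd$. Put $\z_{ik}=\HN^{-1/2}\Ut_{ik}$ and
\begin{align*}
v_{ik}(\vd)&=\Ut_{ik}\T\vg-b_{0k}-\int_0^1x_i\beta
=v_{ik}(\bm0)+n^{-1/2}\z_{ik}\T\vd,\\
S(\vd)&=\frac n{2N}\Bigl\{\sum_{i,k}f_kv_{ik}(\vd)^2+\lambda\vg\T\D\vg\Bigr\}.
\end{align*}
The residuals in \eqref{crit} are then $u_{ik}-v_{ik}(\vd)$.

\begin{lemma}\label{bias}
There is a nonrandom $\vt_0$ with $\|\B\T\vt_0-\beta\|_\infty=o(n^{-1/2})$ and
$\max_{i,k}|v_{ik}(\bm0)|=o(n^{-1/2})$, for which
\[
S(\vd)=S(\vm)+\tfrac12\|\vd-\vm\|^2\quad\text{with}\quad S(\vm)\to0,\quad
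\|\vm\|\to0.
\]
\end{lemma}

\pf{Lemma \ref{bias}}
By (C2), $\beta$ is Lipschitz and of class $C^p$. Extend it to $\mathbb R$ by its
Taylor polynomials of degree $p$ at $0$ and $1$. Let $\Phi_p$ be the cardinal
B-spline of degree $p$, let $\Delta=1/(M+1)$, and take the Schoenberg-type
approximant
\[
\B\T(s)\vt_0=\sum_{l\in\mathbb Z}\beta(l\Delta)\Phi_p(s/\Delta-l),\qquad s\in[0,1].
\]
It averages values of $\beta$ within $(p+1)\Delta$ of $s$, so its error is
$O(1/M)$. By (C1), so is $v_{ik}(\bm0)$. Since
$\Phi_p'=\Phi_{p-1}-\Phi_{p-1}(\cdot-1)$ (de Boor 2001), its $q$th derivative
averages $q$th difference quotients of $\beta$, and is bounded. Thus
$S(\bm0)=O(n/M^2+n\lambda/N)\to0$ by \eqref{rates}.

By the definition of $\HN$, the Hessian of $S$ is the identity. This gives the
displayed form, with $\vm$ the minimizer of $S$. Finally $S(\vm)\ge0$ and
$S(\vm)+\frac12\|\vm\|^2=S(\bm0)\to0$.
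\done

Integrating the derivative of $v\mapsto\rho_\tau(u-v)$ gives Knight's identity
\begin{equation}\label{knight}
\rho_\tau(u-v)-\rho_\tau(u)=-v\psi_\tau(u)+r(u,v),\qquad
r(u,v)=\int_0^v\{I(u<s)-I(u<0)\}\,ds.
\end{equation}
Define
\[
R(\vd)=\sum_{j,k}w_{i_j}\,r\bigl(u_{i_jk},v_{i_jk}(\vd)\bigr)
-\frac n{2N}\sum_{i,k}f_kv_{ik}(\vd)^2 .
\]

\begin{lemma}\label{rem}
For each fixed $C$, \ $\sup_{\|\vd\|\le C\sqrt L}|R(\vd)-R(\bm0)|=o_p(1)$.
\end{lemma}

\pf{Lemma \ref{rem}}
After enlarging $C$, (C7a) lets us work on the event
$\max_{i,k}\|\z_{ik}\|\le C\sqrt L$, which depends only on the curves. On the
ball, $|v_{ik}(\vd)|\le h:=(C^2+1)L/\sqrt n$ for large $n$. By (C7a) and the
subadditivity of $\omega$,
\[
L^2wh=o_p(1),\qquad L\,\omega(h)\to0.
\]
Since $w\ge1$, also $L^2h\to0$.

Fix $k$. Put $\chi_i=I(|u_{ik}|\le h)$, so that $E_x\chi_i=O(h)$, and
\[
r_i(\vd)=r(u_{ik},v_{ik}(\vd))-r(u_{ik},v_{ik}(\bm0)).
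\]
For $|s|\le h$ and $u=u_{ik}$, the integrand in \eqref{knight} is at most $\chi_i$
in absolute value. Hence
\[
|r_i(\vd)-r_i(\vd')|\le n^{-1/2}\chi_i\,|\z_{ik}\T(\vd-\vd')|.
\]
Apply Lemma \ref{contr} first to the $n$ draws and then to the $N$ errors. Using
$\pi_iw_i=1/N$, we get
\begin{align*}
E^*\sup_{\vd}\Bigl|\sum_jw_{i_j}r_{i_j}(\vd)-\frac nN\sum_ir_i(\vd)\Bigr|
&\le4C^2L\Bigl(\frac wN\sum_i\chi_i\Bigr)^{1/2}=O_p(L\sqrt{wh}),\\
E_x\sup_{\vd}\Bigl|\frac nN\sum_i\{r_i(\vd)-E_xr_i(\vd)\}\Bigr|
&\le4C^2L\Bigl(\frac nNE_x\chi_1\Bigr)^{1/2}=o(L\sqrt h).
\end{align*}
Both suprema are $o_p(1)$ by Markov's inequality. Lastly, for $|v|\le h$,
\[
E_xr(u_{ik},v)=\int_0^v\{F(b_{0k}+s)-F(b_{0k})\}\,ds
\]
is within $\omega(h)v^2/2$ of $f_kv^2/2$. Therefore
\[
\Bigl|\frac nN\sum_iE_xr_i(\vd)
-\frac n{2N}\sum_if_k\{v_{ik}(\vd)^2-v_{ik}(\bm0)^2\}\Bigr|
\le\frac{\omega(h)}{f_k}\{S(\vd)+S(\bm0)\}.
\]
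By Lemma \ref{bias} this is $O(L\,\omega(h))=o(1)$ on the ball. Add the three
bounds and sum over $k$.
\done

\section*{The proof of the theorem}

\pf{Theorem \ref{main}}
Put
\[
\s_i=\sum_k\psi_{\tau_k}(u_{ik})\z_{ik},\qquad
\W=n^{-1/2}\sum_jw_{i_j}\s_{i_j},\qquad \va=\HN^{-1/2}\B(t).
\]
Condition (C7b) says that $\|\va\|=O_p(\sigma)$.

\emph{Step 1: the score.} Given the curves, the $\s_i$ are independent and
centered, and $N^{-1}\sum_{i,k}f_k(\va\T\z_{ik})^2\le\|\va\|^2$. So
$E^*\W=\sqrt nN^{-1}\sum_i\s_i$ satisfies
\[
E_x\|E^*\W\|^2\le\frac nNK^2\max_{i,k}\|\z_{ik}\|^2=o_p(L),\qquad
E_x(\va\T E^*\W)^2\le\frac nN\,\frac{K\|\va\|^2}{\min_kf_k}=o(\|\va\|^2).
\]
Under $E^*$, the vectors $w_{i_j}\s_{i_j}$ are i.i.d.\ with second moment matrix
$M\HN^{-1/2}\V\HN^{-1/2}$. Its trace is $O_p(L)$, so $\|\W\|=O_p(\sqrt L)$.
Moreover, the variables $Y_j=w_{i_j}\va\T\s_{i_j}/\sigma$ satisfy
\[
E^*Y_j^2=1,\qquad\sqrt n\,E^*Y_j=o_p(1),\qquad
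|Y_j|\le Kw\max_{i,k}\|\z_{ik}\|\,\|\va\|/\sigma=o_p(\sqrt n).
\]
Lindeberg's theorem, applied conditionally, and bounded convergence give
$\va\T\W/\sigma\stackrel{d}{\to}N(0,1)$.

\emph{Step 2: the minimizer.} By \eqref{knight} and Lemma \ref{bias}, up to terms
free of $\vd$,
\[
Q^*=-\W\T\vd+S(\vd)+R(\vd)=\tfrac12\|\vd-\W-\vm\|^2+R(\vd).
\]
Fix $\epsilon>0$. Since $\|\W+\vm\|+\epsilon=O_p(\sqrt L)$, Lemma \ref{rem} shows
that, with probability tending to one, $R$ oscillates by less than $\epsilon^2/2$
on the ball $\|\vd-\W-\vm\|\le\epsilon$. The convex function $Q^*$ is then larger
on the boundary of this ball than at its center, so all its minimizers lie
inside. Hence $\hat\vd=(n\HN)^{1/2}(\hat\vg-\vg_0)$ satisfies
$\|\hat\vd-\W\|=o_p(1)$.

\emph{Step 3: evaluation at $t$.} Let $\vg_1$ have all spline coefficients $1$ and
all intercepts $0$. By Cauchy--Schwarz and (C1),
\[
1=(\B\T(t)\vg_1)^2\le\|\va\|^2\,\vg_1\T\HN\vg_1
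\le\|\va\|^2\Bigl(c_1^2\sum_kf_k+\lambda/N\Bigr).
\]
Thus $1/\sigma=O_p(1)$, and Lemma \ref{bias} gives
\[
\frac{\sqrt n(\hat\beta_S(t)-\beta(t))}{\sigma}
=\frac{\va\T\hat\vd+o(1)}{\sigma}
=\frac{\va\T\W}{\sigma}+o_p(1)\stackrel{d}{\longrightarrow}N(0,1).
\]
This is \eqref{clt}.
\done

\pf{Proposition \ref{check}}
With $\s_i$ and $\va$ as above,
$M\tr(\HN^{-1}\V)=N^{-1}\sum_iw_i\|\s_i\|^2=O_p(L)$. Put $Z_i=\va\T\s_i/\|\va\|$
and $T=N^{-1}\sum_iZ_i^2$. The vector $(\psi_{\tau_k}(u_{ik}))_k$ has the positive
definite covariance matrix $(\tau_k\wedge\tau_l-\tau_k\tau_l)_{k,l}$. Hence, for a
constant $c>0$,
\[
E_xT\ge c\,\frac{\B\T(t)\HN^{-1}\G\HN^{-1}\B(t)}{\B\T(t)\HN^{-1}\B(t)},\qquad
E_x(T-E_xT)^2=O_p(L^2/N)=o_p(1).
\]
By \eqref{design}, $1/T=O_p(1)$. Now $\sigma^2/\|\va\|^2=N^{-1}\sum_iw_iZ_i^2$ is
at least $T/\max_iN\pi_i$. By Cauchy--Schwarz it is also at least
$(N^{-1}\sum_i|Z_i|)^2\ge T^2/\max_iZ_i^2$, where $\max_iZ_i^2=O_p(L)$. Either
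alternative in the hypothesis therefore gives (C7b).
\done

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}\small
\item Belloni, A. \& Chernozhukov, V. (2011). $\ell_1$-penalized quantile
regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 82--130.
\item Cardot, H., Crambes, C. \& Sarda, P. (2005). Quantile regression when the
covariates are functions. \emph{J. Nonparametr. Stat.} 17, 841--856.
\item Chao, S.-K., Volgushev, S. \& Cheng, G. (2017). Quantile processes for semi
and nonparametric regression. \emph{Electron. J. Stat.} 11, 3272--3331.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition.
Springer.
\item He, X. \& Shao, Q.-M. (2000). On parameters of increasing dimensions.
\emph{J. Multivariate Anal.} 73, 120--135.
\item Hjort, N. L. \& Pollard, D. (2011). Asymptotics for minimisers of convex
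processes. arXiv:1107.3806 (manuscript of 1993).
\item Kato, K. (2012). Estimation in functional linear quantile regression.
\emph{Ann. Statist.} 40, 3108--3136.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators
under general conditions. \emph{Ann. Statist.} 26, 755--770.
\item Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.
\item Liu, H., You, J. \& Cao, J. (2021). Functional L-optimality subsampling for
massive data. arXiv:2104.03446.
\item Pan, J., Yuan, X. \& Wang, D. (2024). Optimal subsampling for functional
composite quantile regression in massive data. arXiv:2406.19691.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. \emph{Econometric Theory} 7, 186--199.
\item Sang, P., Shang, Z. \& Du, P. (2022). Statistical inference for functional
linear quantile regression. arXiv:2202.11747.
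\item Shang, Z. \& Cheng, G. (2015). Nonparametric inference in generalized
functional linear models. \emph{Ann. Statist.} 43, 1742--1773.
\item Vayness, E. \& Sangnier, M. (2026). Subsampling for supervised learning in
reproducing kernel Hilbert spaces. arXiv:2606.21260.
\item Wang, H. \& Ma, Y. (2021). Optimal subsampling for quantile regression in
big data. \emph{Biometrika} 108, 99--112.
\item Yan, Q., Li, H. \& Niu, C. (2023). Optimal subsampling for functional
quantile regression. \emph{Statist. Papers} 64; arXiv:2205.02718.
\item Zou, H. \& Yuan, M. (2008). Composite quantile regression and the oracle
model selection theory. \emph{Ann. Statist.} 36, 1108--1126.
\end{list}

\end{document}
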